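# Link-Disjoint Paths with Unequal Delay Bounds: The Price of Using Total Delay Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Consider $k$ connections from a node $s$ to a node $t$ of a directed network, with delay bounds $T_1\le\dots\le T_k$. For equal bounds, the linear programming relaxation of the link-disjoint paths problem is known to keep its value when the individual delay constraints are replaced by one constraint on the total delay. We determine how much of this equivalence remains for unequal bounds. Suppose that for every $j$ there are $j$ link-disjoint paths of total delay at most $T_1+\dots+T_j$. If connections may be split and the bounds apply to their average delays, then all bounds can be met with link load at most $H_k=1+\frac12+\dots+\frac1k$, and no smaller number works in all networks. If each connection must use one path but may exceed its bound by a factor $\alpha$, then the worst-case load is exactly $\lfloor\log_2k\rfloor+1$ for $\alpha\ge k$. It is $\Theta(q\log k/\log q)$ for $\alpha=1+1/q$ and integers $2\le q\le k$. Under the stronger assumption that the relaxation with individual constraints is feasible, the worst-case load is $(1+o(1))\ln k/\ln\ln k$ for every fixed $\alpha>1$, and this bound is achieved in polynomial time. Under the Exponential Time Hypothesis, no polynomial time algorithm improves it by more than a constant factor, even if link-disjoint paths meeting all the bounds exist.**

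***Index Terms*— Constrained shortest paths, link-disjoint paths, QoS routing, congestion, linear programming, integrality gap, hardness of approximation**

## I. Introduction

A delay requirement on a set of link-disjoint $s$-$t$ paths can be imposed on each path or on the sum of their delays. Applications usually ask for the first form. The second is easier to handle, because it adds only one constraint to a minimum cost flow problem. Xiao, Thulasiraman, and Xue [1] call these problems GCSDP($k$) and CSDP($k$), respectively. They prove that the two linear programming relaxations have the same optimal value. Their proof uses the symmetry among $k$ paths that all have the same bound. This symmetry is lost when the paths carry traffic of different urgency. We ask how well total delay constraints can stand in for individual ones in that case. To our knowledge, this question has not been studied.

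Approximation algorithms for the total delay problem appear in [2], [3], and the problem with a common individual bound is treated in [4], [5]. For unequal bounds, a general method is to solve the relaxation, discard long paths as in the filtering technique of [6], and apply randomized rounding [7]. For fixed $\epsilon>0$, this exceeds the bounds by a factor $1+\epsilon$ and places $O(\log m/\log\log m)$ paths on a link, where $m\ge k$ is the number of links. Hardness of this order is known for directed networks with many source-destination pairs [8]. Our problem has one pair, and our upper bounds do not depend on $m$.

Widely separated delay bounds confine the connections to nested subnetworks. Flows in such subnetworks were studied, with throughput objectives, as incremental flows [9] and priority flows [10]. Harmonic factors occur in the approximation guarantees for incremental flows. Our bounds $\ln k$ and $\log_2k$ also parallel those for online assignment [11], although here the whole instance is known in advance. Our hardness proof borrows from Chuzhoy and Naor [12] the idea of nesting subproblems recursively inside the resources used by earlier demands.

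Section II gives the formulations, and Section III constructs the network behind our exact lower bounds. In Section IV we show that, for split connections, the worst-case loss from using total delay constraints is exactly $H_k$, both in link load and in cost. Section V determines the load needed when the connections cannot be split, for delay factors $\alpha\ge k$ and $\alpha=1+1/q$. In Section VI we round the relaxation with individual constraints and find its integrality gap in link load, including the leading constant, for every fixed $\alpha>1$. Section VII shows that, under the Exponential Time Hypothesis, this rounding is optimal as a function of $k$ up to a constant factor. Section IX of [1] raises the problem of finding solutions that meet individual bounds, and Sections VI and VII address its unequal-bound version. Section VIII summarizes the results and their limitations.

## II. Unequal Delay Bounds: Formulations and Relaxations

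Let $G(V,E)$ be a directed graph with $m$ links and distinct nodes $s,t$. Parallel links are allowed. Link $e$ has a positive integer cost $c_e$ and a positive integer delay $d_e$. For a nonnegative flow $x$, write $c(x)=\sum_ec_ex_e$ and $d(x)=\sum_ed_ex_e$. Paths are directed and simple, and a path is identified with its unit flow. We use the standard facts on flow decomposition and on the integrality and convexity of minimum cost flows [13].

**Unequal-Bound Constrained Shortest Disjoint Paths (UCSDP($k$)) Problem:** Given positive integers $T_1\le\dots\le T_k$, find link-disjoint $s$-$t$ paths $p_1,\dots,p_k$ of minimum total cost with $d(p_j)\le T_j$ for all $j$.

**RELAX-UCSDP($k$):** Minimize $\sum_jc(x^j)$ over unit $s$-$t$ flows $x^1,\dots,x^k$ subject to
$$d(x^j)\le T_j\quad(1\le j\le k),\qquad \sum_{j=1}^kx^j_e\le1\quad(e\in E).$$

Adding up the first $j$ flows gives a problem with one total delay constraint.

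**PREFIX($j$):** Minimize $c(y)$ over $s$-$t$ flows $y$ of value $j$ subject to
$$d(y)\le T_1+\dots+T_j,\qquad 0\le y_e\le1\quad(e\in E).$$

This is the problem RELAX-CSDP($j$) of [1]. Adding up any other $j$ flows gives the same problem with a delay bound at least as large, so only prefixes need be considered.

An instance is *prefix feasible* if PREFIX($j$) is feasible for every $j\le k$. Equivalently,
$$D_j\le T_1+\dots+T_j\qquad(1\le j\le k),\tag{1}$$
where $D_j$ is the least total delay of $j$ link-disjoint $s$-$t$ paths. We write $P_j$ for a set of paths attaining $D_j$, and $z$ for the largest of the optimal values of the $k$ prefix problems. If RELAX-UCSDP($k$) is feasible, then the instance is prefix feasible and $z$ is a lower bound on the optimal value.

*Definition 1:* A *routing* is a sequence $x^1,\dots,x^k$ of unit $s$-$t$ flows. Its *cost* is $\sum_jc(x^j)$, its *congestion* is $\max_e\sum_jx^j_e$, and its *stretch* is $\max_jd(x^j)/T_j$. It is a *single-path routing* if every $x^j$ is a path.

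Most of our lower bounds are described by giving each link a *class* $0,1,2,\dots$. We denote by $G_i$ the subnetwork of links of class at most $i$. The next lemma converts classes into delays.

*Lemma 1:* Let $\alpha\ge1$ and $0<\eta<1$, and put $\Lambda=\lceil\alpha m/\eta\rceil$. Give each link of class $i$ the delay $\Lambda^i$, and each connection of class $i$ the bound $m\Lambda^i$.

(a) Any set of link-disjoint paths in $G_i$ has total delay at most $m\Lambda^i$.

(b) In a routing of stretch at most $\alpha$, a connection of class $i$ sends at least $1-\eta$ of its flow along paths of $G_i$. If it uses one path, that path lies in $G_i$.

*Proof:* Part (a) is immediate. A path not contained in $G_i$ has delay at least $\Lambda^{i+1}\ge\alpha m\Lambda^i/\eta$. Such paths therefore carry at most $\eta$ units in any decomposition of the flow. ■

## III. The Cloning Network

We construct networks $\Gamma_1,\Gamma_2,\dots$. Every node of $\Gamma_n$ has a *level* in $\{0,\dots,(n-1)!\}$, with $s$ at the lowest level and $t$ at the highest. Every link is *rising*, *falling*, or *flat*, according as it changes the level by $1$, $-1$, or $0$. *Layer* $\ell$ is the set of rising links from level $\ell-1$ to level $\ell$. Every $s$-$t$ path contains a link of every layer. Each layer of $\Gamma_n$ will have exactly $n$ links.

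The network $\Gamma_1$ is one rising link $(s,t)$. We obtain $\Gamma_{n+1}$ from $\Gamma_n$ as follows.

1) Number the links of each layer $e_1,\dots,e_n$. Multiply all levels by $n$.
2) Replace each $e_i$ by a path that rises $i$ times, falls once, and then rises $n-i+1$ times.
3) Replace each falling link of $\Gamma_n$ by a path of $n$ falling links. Keep the flat links.
4) Number the links of each new layer $1,\dots,n+1$. For each $i$, add a flat link from the head of link $i$ of each layer to the tail of link $i$ of the next layer. Also add flat links from $s$ to the tail of each link of the first layer, and from the head of each link of the last layer to $t$. Omit loops.

The links added in Step 4 have class $n+1$. Rising and falling links have class $0$.

Step 2 turns each old layer into $n$ new layers. The path replacing $e_i$ has two links in the $i$th of them and one in each of the others. Thus every new layer has $n+1$ links, and we have the following property.

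*Property 1:* For every layer of $\Gamma_n$ and every link $e$ in it, some layer of $\Gamma_{n+1}$ consists of two links derived from $e$ and one link derived from each other link of the old layer.

For example, $\Gamma_2$ is a path $s,a,b,t$ together with links $(s,b)$ and $(a,t)$ of class $2$. A connection confined to $G_1$ uses both $(s,a)$ and $(b,t)$, and every $s$-$t$ path uses at least one of them. A second connection therefore forces congestion $3/2$.

In $\Gamma_N$, the subnetwork $G_n$ is a subdivision of $\Gamma_n$ for $1\le n\le N$. Let $W$ be the set of rising links of $\Gamma_N$, so that $|W|=N!$.

*Lemma 2:* For $1\le n\le N$, the subnetwork $G_n$ of $\Gamma_N$ contains $n$ link-disjoint $s$-$t$ paths. Every $s$-$t$ path in $G_n$ contains at least $|W|/n$ links of $W$.

*Proof:* The first claim is trivial for $n=1$. For $n>1$, Step 4 produces $n$ link-disjoint $s$-$t$ walks in $\Gamma_n$, and each contains a path.

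An $s$-$t$ path in $\Gamma_n$ has at least $(n-1)!$ rising links. Each becomes a path with $(n+1)(n+2)\cdots N$ links of $W$. The product is $N!/n$. ■

*Lemma 3:* Let $1\le n_1\le\dots\le n_k\le N$, and let $p_j$ be an $s$-$t$ path in the subnetwork $G_{n_j}$ of $\Gamma_N$. Define $j_1=1$ and, as long as $j_i\le k$, define $j_{i+1}=j_i+n_{j_i}$. If $j_g\le k$, then some link lies on at least $g$ of the paths.

*Proof:* We may regard $p_j$ as a path of $\Gamma_n$ for every $n\ge n_j$. We process the paths in order, maintaining a layer of some $\Gamma_n$ and a count for each link of that layer. A count never exceeds the number of processed paths through its link. Let $C$ be the largest count, and let $\omega\ge0$ be the sum over the layer of $C$ minus the count. Initially $n=1$ and $C=\omega=0$.

To process $p_j$, first repeat the following while $n<n_j$. Apply Property 1 to a link of count $C$, pass to the resulting layer of $\Gamma_{n+1}$, and let each link inherit the count of the link from which it derives. Neither $C$ nor $\omega$ changes.

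Now choose one link of $p_j$ in the current layer and increase its count by one. If that count was below $C$, then $\omega$ decreases by one. Otherwise $C$ increases by one and $\omega$ increases by $n_j-1$. Let $r_1<r_2<\cdots$ be the indices $j$ of the second kind. After $j$ paths,
$$0\le\omega=\sum_{r_i\le j}n_{r_i}-j.\tag{2}$$

We claim that $r_i$ exists and $r_i\le j_i$ for all $i\le g$. Take the first $i$ for which this fails. At $j=j_i$, the right side of (2) is at most $n_{j_1}+\dots+n_{j_{i-1}}-j_i=-1$, a contradiction. Hence $C\ge g$ at the end. ■

## IV. The Exact Loss for Split Connections

Let $k_j$ be the number of indices $i$ with $T_i\le T_j$. The sequence $(k_1,\dots,k_k)$ records which bounds are equal, and we call it the *tie pattern*. Put
$$H=\sum_{j=1}^k\frac1{k_j}.$$
Then $H\le H_k$, with equality for distinct bounds. For equal bounds, $H=1$.

*Theorem 1:* (a) Every prefix feasible instance has a routing of stretch at most $1$, congestion at most $H$, and cost at most $Hz$.

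(b) For every tie pattern, every $\alpha\ge1$, and every $0<\eta<1/2$, there is a prefix feasible instance with that pattern in which every routing of stretch at most $\alpha$ has congestion at least $(1-\eta)H$ and cost at least $(1-2\eta)Hz$.

*Proof:* (a) Let $y^i$ be an optimal solution of PREFIX($i$), and set $x^j=y^{k_j}/k_j$. This is a unit flow with
$$d(x^j)\le(T_1+\dots+T_{k_j})/k_j\le T_j.$$
It puts at most $1/k_j$ on each link and costs at most $z/k_j$. Summing over $j$ proves (a).

(b) Take $\Gamma_k$, give connection $j$ the class $k_j$, and define delays and bounds by Lemma 1. The bounds have the required tie pattern. Since $k_j\ge j$, Lemmas 1(a) and 2 give $D_j\le T_j$. Hence the instance is prefix feasible.

By Lemmas 1(b) and 2, every routing of stretch at most $\alpha$ satisfies
$$\sum_{e\in W}\sum_{j=1}^kx^j_e\ge\sum_{j=1}^k(1-\eta)\frac{|W|}{k_j}=(1-\eta)H|W|.\tag{3}$$
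This proves the congestion bound.

Give the links of $W$ cost $\Lambda$ and all other links cost $1$. Then $z\le\Lambda|W|+m\le(1+\eta)\Lambda|W|$. By (3), the routing costs at least $(1-\eta)H\Lambda|W|\ge(1-2\eta)Hz$. ■

For equal bounds, part (a) recovers the equivalence in [1, Theorem 2]. Every other tie pattern has $H>1$. So by part (b), the equivalence can fail as soon as two bounds differ, even if all $k$ total delay constraints are used.

## V. Obtaining Single Paths from Total Delay Constraints

Let $\Phi(k,\alpha)$ be the least integer $C$ such that every prefix feasible instance with $k$ connections has a single-path routing of stretch at most $\alpha$ and congestion at most $C$. Costs play no role in this section. The upper bounds are achieved in polynomial time, using only the sets $P_j$.

### A. Large Stretch

*Theorem 2:* For every $\alpha>1$,
$$\lfloor\log_2k\rfloor+1\le\Phi(k,\alpha)\le\lfloor\log_{2-1/\alpha}k\rfloor+1.$$
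If $\alpha\ge k$, then $\Phi(k,\alpha)=\lfloor\log_2k\rfloor+1$.

*Proof:* For the lower bound, use the instance of Theorem 1(b) with distinct bounds. By Lemma 1(b), connection $j$ must use a path in $G_j$. Apply Lemma 3 with $n_j=j$, which gives $j_i=2^{i-1}$.

For the upper bounds, proceed in rounds. Let $j$ be the first connection without a path. By (1), the paths of $P_j$ have total delay at most $jT_j$. So fewer than $j/\alpha$ of them have delay above $\alpha T_j$. Assign the others to connections $j,j+1,\dots$, one each.

A round adds at most one to the congestion. The next round, if there is one, starts at an index greater than $(2-1/\alpha)j$. If $\alpha\ge k$, no path is discarded and the next round starts at $2j$. ■

### B. Stretch Close to One

For $\alpha=1+1/q$, Theorem 2 gives $O(q\log k)$. The correct order is smaller by a factor $\log q$.

*Theorem 3:* For all integers $2\le q\le k$,
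$$\frac q{12}\log_qk\le\Phi\left(k,1+\frac1q\right)\le29\,q\log_qk.$$
The lower bound holds in acyclic networks with $O(k)$ links.

*Proof:* **Upper bound.** Put $\theta_j=D_j-D_{j-1}$, with $D_0=0$. By convexity, $\theta_1\le\dots\le\theta_k$. Every path of $P_j$ has delay at most $\theta_j$, because the other $j-1$ paths have total delay at least $D_{j-1}$.

Let $\nu(\tau)$ be the number of indices $j\le k$ with $\theta_j\le\tau$. By (1), for all $J\le k$ and $\tau\ge0$,
$$\sum_{j\le J}(\tau-T_j)\le\sum_{j\le J}(\tau-\theta_j)\le\int_0^\tau\nu(\xi)\,d\xi.\tag{4}$$

Divide the connections into windows $b\le j<qb$, where $b=1,q,q^2,\dots$. Call connection $j$ *loose* if $T_j\ge2T_b$, where $b$ is the start of its window. Otherwise call it *tight*.

More than $b/2$ paths of $P_b$ have delay at most $2T_b$. Spread the loose connections of the window evenly over these paths. This adds at most $2q$ to the congestion.

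The *rank* of a tight connection $j$ is the largest $l\ge0$ with $2^l\le\nu((1+1/q)T_j)$. It exists because $\theta_1\le T_1$. Every path of $P_{2^l}$ then has delay at most $(1+1/q)T_j$. Spread the tight connections of rank $l$, from all windows together, evenly over $P_{2^l}$.

Fix a window and put $T=T_b$. Let $u_l$ be the number of its tight connections of rank $l$. If $u_l>0$, let $J$ be the last of them and put $\tau_l=(1+1/q)T_J<3T$. For $j\le J$ we have $\tau_l-T_j\ge T/q$. So (4) gives
$$u_l\le\frac qT\int_0^{\tau_l}\nu(\xi)\,d\xi.$$
Since $\nu<2^{l+1}$ on $[0,\tau_l]$,
$$\sum_l\frac{u_l}{2^l}\le\frac qT\int_0^{3T}\nu(\xi)\sum_{l:\,2^{l+1}>\nu(\xi)}2^{-l}\,d\xi\le\frac qT\cdot3T\cdot4=12q.$$
Rounding the loads up adds at most one per rank. The congestion is therefore at most
$$14q(\lfloor\log_qk\rfloor+1)+\lfloor\log_2k\rfloor+1\le29\,q\log_qk.$$

**Lower bound.** Put $\rho=2q$, and let $h\ge1$ be the largest integer with $q\rho^{h-1}\le k$. Then $k<q\rho^h\le q^{3h}$.

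Take a directed path, not containing $s$ or $t$, in which $\rho^h$ *marked* links alternate with unmarked links. For $0\le i\le h$, divide the marked links into $\rho^i$ equal consecutive groups, called *$i$-blocks*. A block starts at the tail of its first link and ends at the head of its last link. For $i<h$, an $i$-block consists of $2q$ consecutive $(i+1)$-blocks, called its *parts*.

For each $i<h$ and each $i$-block, add the following links of *stage $i$*:

- a *fast entry* from $s$ to the start of the block;
- *slow entries* from $s$ to the starts of parts $q+2,\dots,2q$;
- *exits* to $t$ from the ends of parts $q+1,\dots,2q$.

Also add $k$ direct links $(s,t)$. The network is acyclic and has $m=O(k)$ links. Stage $i$ provides $q\rho^i$ link-disjoint $s$-$t$ paths, of which $\rho^i$ use fast entries.

Define $\lambda_0=1$, $\beta_i=q^2m\lambda_i$, and $\lambda_{i+1}=2\beta_i$. Links of the long path have delay $1$, and the direct links have delay $\lambda_h$. At stage $i$, fast entries and exits have delay $\lambda_i$, and slow entries have delay $(1+1/q)\beta_i+1$.

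Group $0$ consists of $q$ connections with bound $\beta_0$. For $1\le i<h$, group $i$ consists of $q\rho^i/2$ connections with bound $\beta_i$. By induction, groups $0,\dots,i$ have at most $q\rho^i=\rho^{i+1}/2$ members in all. Any remaining connections get the bound $k\lambda_h$, and the direct links establish (1) for them.

Let $j$ be the $u$th member of group $i$. Choose $j$ of the paths of stage $i$, taking those with fast entries first. The number of slow entries used is $u-1$ if $i=0$, and at most $\max\{0,u-\rho^i/2\}$ otherwise. In both cases it is at most $u(1-1/q)$. Hence
$$D_j\le u(1-1/q)(1+1/q)\beta_i+m\lambda_i\le u\beta_i\le T_1+\dots+T_j.$$
So the instance is prefix feasible.

With stretch at most $1+1/q$, a member of group $i$ cannot use a slow entry of stage $i$, a link of a later stage, or a direct link. It therefore joins the long path at the start of an $i$-block. Exits of earlier stages occur only at ends of $i$-blocks, so it cannot leave before the end of part $q+1$. Thus it uses more than a fraction $1/(2\rho^i)$ of all marked links.

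Each group consequently adds at least $q/4$ to the average load of a marked link. The congestion is at least $hq/4\ge(q/12)\log_qk$. ■

## VI. Generating Single Paths from RELAX-UCSDP($k$)

A solution of the relaxation with individual constraints gives lower congestion than the prefix conditions can guarantee. The method is to route each group of connections on a scaled copy of the flow of a smaller group with tighter bounds.

*Theorem 4:* Let $x^1,\dots,x^k$ be a feasible solution of RELAX-UCSDP($k$) of cost $Z$, and let $q\ge1$ and $B\ge2$ be integers. In time polynomial in $q$ and the input size, one can find a single-path routing with

- stretch at most $1+1/q$,
- congestion at most $\lfloor\log_Bk\rfloor+(2q+1)B$, and
- cost at most $(2q+2)BZ$.

*Proof:* Put $\gamma=2q+1$. For $0\le i\le\lfloor\log_Bk\rfloor$, let $I_i=\{j\le k:B^i\le j<B^{i+1}\}$. Let $S_0=\{1\}$, and let $S_i=\{j:B^{i-1}<j\le B^i\}$ for $i\ge1$. The sets $I_i$ partition the connections, the sets $S_i$ are disjoint, and $|I_i|\le B|S_i|$.

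For each $i$, put $a=|I_i|$ and $T=T_{B^i}$, and perform the following steps.

1) Let $y$ be the average of the flows $x^j$, $j\in S_i$.
2) Give link $e$ the capacity $\lceil\gamma ay_e\rceil$ and the length $d_e/T+c_e/(\gamma c(y))$.
3) Find an integral flow of value $\gamma a$ and minimum length, and decompose it into $\gamma a$ paths.
4) Assign the $a$ shortest of these paths to the connections in $I_i$.

Since $d(y)\le T$, the flow $\gamma ay$ has length at most $(\gamma+1)a$. It respects the capacities, so the flow found in Step 3 has length at most $(\gamma+1)a$ as well.

Each assigned path is no longer than any of the $(\gamma-1)a$ discarded paths. Its length is thus at most $(\gamma+1)/(\gamma-1)=1+1/q$. Its delay is therefore at most $(1+1/q)T$, and $T\le T_j$ for $j\in I_i$.

The assigned paths have total length at most $(\gamma+1)a/\gamma$. Their cost is therefore at most
$$(\gamma+1)a\,c(y)\le(\gamma+1)B\sum_{j\in S_i}c(x^j).$$
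The number of them using link $e$ is strictly less than $1+\gamma B\sum_{j\in S_i}x^j_e$. Summing these two bounds over $i$, and noting that the congestion is an integer, completes the proof. ■

Define $\Psi(k,\alpha)$ in the same way as $\Phi(k,\alpha)$, but over the instances for which RELAX-UCSDP($k$) is feasible.

*Theorem 5:* For every fixed $\alpha>1$, as $k\to\infty$,
$$\Psi(k,\alpha)=(1+o(1))\frac{\ln k}{\ln\ln k}.$$

*Proof:* For the upper bound, apply Theorem 4 with $q=\lceil1/(\alpha-1)\rceil$ and $B=\lceil\ln k/(\ln\ln k)^2\rceil$.

For the lower bound, put $B=\lceil H_k\rceil$. In $\Gamma_{Bk}$, give connection $j$ the class $n_j=Bj$ and apply Lemma 1. Split connection $j$ equally among the $Bj$ paths of Lemma 2. This meets all the bounds with congestion at most $H_k/B\le1$, so the relaxation is feasible.

In Lemma 3 we now have $j_i=(B+1)^{i-1}$. Hence every single-path routing of stretch at most $\alpha$ has congestion greater than $\log_{B+1}k=(1-o(1))\ln k/\ln\ln k$. ■

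In this fractional solution, every path meets the bound of its connection. So the lower bound also holds for the stronger relaxation that allows flow only on such paths.

## VII. Computational Hardness

We now show that no polynomial time algorithm has a substantially better guarantee in terms of $k$, which is part of the input. We use the Exponential Time Hypothesis (ETH) [14], which implies that 3SAT cannot be solved in time subexponential in the number of variables.

### A. Words and Tests

A *label cover* instance consists of a bipartite graph with sides $U$ and $U'$, alphabets $\Sigma$ and $\Sigma'$, and a possibly partial map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling of the vertices *satisfies* $e=(u,v)$ if $\pi_e$ maps the label of $u$ to that of $v$. We use the following form of the theorem of Moshkovitz and Raz.

*Lemma 4 [15]:* Let $\varphi$ be a 3SAT formula of size $n$, and let $0<\epsilon<1/2$, where $\epsilon$ may depend on $n$. One can construct a label cover instance whose graph has size $(n/\epsilon)^{O(1)}$ and whose alphabets have size at most $2^{(1/\epsilon)^{O(1)}}$, in time polynomial in these bounds. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $\epsilon$ of them.

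We recast this by a standard list decoding argument. A *word* is a map $f$ from a set of $N$ positions to a set of $p$ symbols. It *agrees* with the pair $(x,a)$ if $f(x)=a$.

*Lemma 5:* Given $\varphi$ of size $n\ge2$ and an integer $r\ge2$, one can construct in time $n^{r^{O(1)}}$ numbers $N\le(nr)^{O(1)}$ and $p,w\le r^{O(1)}$, and a set of *tests*. Each test is a sequence of $w$ position-symbol pairs, and the following hold.

(a) If $\varphi$ is satisfiable, some word agrees with at most $2w/r$ entries of every test.

(b) If $\varphi$ is unsatisfiable, every word agrees with all entries of some test.

*Proof:* Apply Lemma 4 with $\epsilon=1/(4r^3)$ and delete isolated vertices. Let $\mu=\max\{1,\lceil\log_2|\Sigma|\rceil\}$, and let $p$ be a prime between $2r^2\mu$ and $4r^2\mu$. Encode the labels in $\Sigma$ by the value tables of distinct polynomials of degree less than $\mu$ over $\mathbb F_p$. Two codewords agree in fewer than $\mu$ coordinates.

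For $g:\mathbb F_p\to\mathbb F_p$, let $L(g)$ be the set of labels whose codewords agree with $g$ in at least $p/r$ coordinates. Then $|L(g)|<2r$. Otherwise inclusion-exclusion would give $p\ge2p-\binom{2r}2\mu>p$.

The positions are the elements of $U\times\mathbb F_p$, and the symbols are the elements of $\mathbb F_p$. Choose $v\in U'$, edges $e_i=(u_i,v)$ for $1\le i\le r$, and functions $g_1,\dots,g_r$ such that the sets $\pi_{e_i}(L(g_i))$ are pairwise disjoint. Edges may be repeated. Each such choice gives a test, which lists the $w=rp$ pairs $((u_i,\xi),g_i(\xi))$. All choices can be enumerated in the stated time.

(a) Take the word formed by the codewords of a labeling that satisfies all edges. In any test, the label of $u_i$ lies in $L(g_i)$ for at most one $i$. The word therefore agrees with at most $p+r(p/r)=2w/r$ entries.

(b) Suppose that $f$ agrees completely with no test. Write $f_u$ for its restriction to the positions $(u,\xi)$, and put $Y_e=\pi_e(L(f_u))$ for $e=(u,v)$. Each $Y_e$ is nonempty, since otherwise $r$ repetitions of $e$ would give a test with which $f$ agrees.

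At each $v\in U'$, take a maximal family of edges whose sets $Y_e$ are pairwise disjoint. It has fewer than $r$ members. The union $Y_v$ of these sets has fewer than $2r^2$ labels and meets $Y_e$ for every edge $e$ at $v$.

Choose labels independently and uniformly from the sets $L(f_u)$ and $Y_v$. Each edge is satisfied with probability greater than $1/(4r^3)$. By Lemma 4, $\varphi$ is satisfiable. ■

### B. Construction of the Network

Fix $K\ge2$ and apply Lemma 5 with $r=2K^2$. We may assume that a test exists, since otherwise $\varphi$ is satisfiable. Put $R_i=(K+2-i)w$ for $1\le i\le K+1$.

For $i\le K$, define an auxiliary acyclic graph $\Pi_i$. It has nodes $v_0,\dots,v_N$. For each position $x\in\{1,\dots,N\}$ and each symbol $a$, it has a separate grid of nodes $(b,y)$, with $0\le b\le R_i$ and $0\le y\le w$, and the following arcs:

- *crossing arcs* from $(b-1,y)$ to $(b,y)$, which have *index* $b$ and *tag* $(x,a)$;
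- *plain arcs* from $(b-1,y)$ to $(b,y+1)$ for $y<w$;
- plain arcs from $v_{x-1}$ to $(0,0)$ and from each $(R_i,y)$ to $v_x$.

A $v_0$-$v_N$ path selects a word $f$. At each position $x$, it uses a crossing arc with tag $(x,f(x))$ for every index, apart from at most $w$ skipped indices. The word and the skipped sets can be chosen freely.

Let $A$ be the number of arcs of $\Pi_1$, the largest of these graphs. Put $\rho=11KA$ and $M_i=\rho^i$.

We define *modules* $\mathcal M_{K+1},\dots,\mathcal M_1$. The module $\mathcal M_i$ has an input node, an output node, and $R_i$ node-disjoint paths called *wires*. The wires avoid the input and output, and their links are exactly the links of class $0$. All other links have class at least $i$.

The module $\mathcal M_{K+1}$ consists of an isolated input, an isolated output, and $R_{K+1}$ wires of one link each. For $i\le K$, we build $\mathcal M_i$ as follows.

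1) Take the nodes of $\Pi_i$, with input $v_0$ and output $v_N$. Replace each plain arc by $M_i$ parallel links of class $i$. Replace each crossing arc by $M_i$ parallel routes, each consisting of a link of class $i$, a path called a *piece*, and another link of class $i$. A piece inherits the index and tag of its arc. Its interior is specified in Step 3.

2) A *pattern* is a sequence of $R_{i+1}$ pieces with distinct indices whose tags form some test repeated $R_{i+1}/w$ times. Take one copy of $\mathcal M_{i+1}$ for each pattern. Connect the copies in series from $v_0$ to $v_N$, in any order, by identifying outputs with inputs.

3) Assign the $l$th wire of each copy to the $l$th piece of its pattern. A piece consists of its own first node, the wires assigned to it in the order of the copies, and its own last node. Consecutive items are connected by links of class $0$, called *inner joints*.

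4) Form the $b$th wire of $\mathcal M_i$ by connecting all pieces of index $b$ in series, keeping the pieces of each arc consecutive. The connecting links have class $0$ and are called *outer joints*.

The network is $\mathcal M_1$, with input $s$, output $t$, and unit costs. There are $M_i$ connections of class $i$ for $1\le i\le K$. For a fixed $\alpha\ge1$, delays and bounds are given by Lemma 1 with $\eta=1/2$.

The number of connections satisfies
$$\rho^K\le k\le2\rho^K\le(nK)^{O(K)}.\tag{5}$$
Each module has at most $(AM_K)^{R_1}$ patterns, and the recursion has depth $K$. So the instance can be built in time $n^{K^{O(1)}}$.

### C. Analysis

*Lemma 6:* If $\varphi$ is satisfiable, the UCSDP($k$) instance is feasible.

*Proof:* We prove the following by downward induction on $i$. Suppose that at most $(i-1)w/K$ wires of $\mathcal M_i$ are declared forbidden. Then all connections of classes $j\ge i$ can be given link-disjoint input-output paths in $\mathcal M_i$ that use no link of a forbidden wire, with those of class $j$ lying in $G_j$. For $i=K+1$ there is nothing to route. The case $i=1$ gives the lemma by Lemma 1(a).

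Let $i\le K$, and let $f$ be the word of Lemma 5(a). At most $w$ wires are forbidden. So some path of $\Pi_i$ selects $f$ and skips exactly the forbidden indices at every position. Send the $M_i$ connections of class $i$ along this path, using different parallel links and routes.

In each copy of $\mathcal M_{i+1}$, forbid the wires that lie in a forbidden wire of $\mathcal M_i$ or in a piece just used. There are at most $(i-1)w/K$ of the first kind, because a pattern has distinct indices. A used piece has a tag with which $f$ agrees, so there are at most $2R_{i+1}/r\le w/K$ of the second kind.

The induction hypothesis thus applies to every copy. Concatenating the resulting paths routes the classes above $i$. ■

*Lemma 7:* If $\varphi$ is unsatisfiable, every single-path routing of stretch at most $\alpha$ has congestion at least $K$.

*Proof:* Suppose that such a routing has congestion less than $K$. By Lemma 1(b), its paths of class $j$ lie in $G_j$. Say that a path *traverses* a copy of a module if it has an input-output subpath consisting of links of that copy.

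For $i=1,\dots,K+1$, we find a copy of $\mathcal M_i$ with two properties.

(I) Each of its wires is contained in a path of each of the classes $1,\dots,i-1$.

(II) For each $j\ge i$, all but at most $5KA(M_1+\dots+M_{i-1})$ paths of class $j$ traverse it.

The whole network has these properties for $i=1$. For $i=K+1$, property (I) gives a link on $K$ paths, which is a contradiction. Suppose then that a suitable copy $\mathcal M$ has been found for some $i\le K$.

**Choice of the next copy.** By (II), at least $\rho^i-10KA\rho^{i-1}\ge KA$ paths of class $i$ traverse $\mathcal M$. Fewer than $A$ outer joints of $\mathcal M$ connect pieces of different arcs, and these joints carry fewer than $KA$ paths in all. So some path $P$ of class $i$ traverses $\mathcal M$ without using any of them.

Within $\mathcal M$, the path $P$ can use only wire links and the links of class $i$ from Step 1. When it enters a piece from the tail of a crossing arc, it runs through the entire piece. It may continue through further pieces of that arc, and then it leaves to the head of the arc. Hence $P$ determines a $v_0$-$v_N$ path of $\Pi_i$, and it contains a piece of each crossing arc on that path.

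Let $f$ be the selected word. By Lemma 5(b), $f$ agrees with all entries of some test. Repeat that test to obtain a sequence of $R_{i+1}=R_i-w$ tags. For each of these tags, $P$ contains pieces with that tag and with at least $R_i-w$ different indices. We can therefore choose greedily one piece of $P$ for each term of the sequence, with all indices distinct.

These pieces form a pattern. Let $\mathcal M'$ be its copy of $\mathcal M_{i+1}$. Each wire of $\mathcal M'$ lies in $P$ and in a wire of $\mathcal M$. Thus (I) holds for $i+1$.

**Verification of (II).** Let $F$ consist of the links of class $i$ in $\mathcal M$, the outer joints of $\mathcal M$, and the following inner joints. If a piece contains a wire of $\mathcal M'$, take the two joints adjacent to that wire. In every other piece, take the one joint that passes over the position of $\mathcal M'$ in the order of the copies. Here the first node of a piece precedes all copies and its last node follows them. Then
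$$|F|\le2AM_i+AM_i+2AM_i=5AM_i.$$

After $F$ is deleted, the links of $\mathcal M$ fall into three parts: the earlier copies with their remaining joints, the copy $\mathcal M'$, and the later copies with their remaining joints. The first part meets the others only at the input of $\mathcal M'$. The last part meets the others only at its output.

So every path that traverses $\mathcal M$ and avoids $F$ also traverses $\mathcal M'$. At most $5KAM_i$ paths use $F$, which proves (II) for $i+1$. ■

*Theorem 6:* Fix $\alpha\ge1$.

(a) For every constant $C\ge1$, it is NP-hard to distinguish feasible instances of UCSDP($k$) from instances having no single-path routing of stretch at most $\alpha$ and congestion at most $C$.

(b) Assume ETH. There is a constant $\delta>0$ such that no polynomial time algorithm finds a single-path routing of stretch at most $\alpha$ and congestion at most $\delta\ln k/\ln\ln k$ for all feasible instances with $k$ sufficiently large.

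*Proof:* For (a), take a constant $K>C$. The construction runs in polynomial time, and Lemmas 6 and 7 apply.

For (b), let $a\ge1$ be a constant such that the construction takes time $O(n^{K^a})$. Put $K=\lceil n^{1/(8a)}\rceil$. By (5), $k$ tends to infinity with $n$, and $\ln k=O(K\ln K)$. Hence $\delta\ln k/\ln\ln k<K$ for a sufficiently small constant $\delta$.

By Lemmas 6 and 7, running the supposed algorithm and checking its output decides $\varphi$ in time $2^{O(n^{1/8}\log n)}$. After repeated clauses are removed, a formula with $v$ variables has size $n=O(v^3\log v)$. The running time is then $2^{o(v)}$, contrary to ETH. ■

## VIII. Summary

We have examined the replacement of individual delay constraints by total delay constraints when the bounds differ. For split connections, the worst-case loss in congestion and in cost is exactly $\sum_j1/k_j$. This ranges from $1$ for equal bounds, the case treated in [1], to $H_k$ for distinct bounds. For single paths, the worst-case congestion under the prefix conditions is exactly $\lfloor\log_2k\rfloor+1$ when the permitted stretch is at least $k$. It is $\Theta(q\log_qk)$ for stretch $1+1/q$ with $2\le q\le k$. For fixed stretch above one, the relaxation with individual constraints reduces the congestion to $(1+o(1))\ln k/\ln\ln k$. Under ETH, this order is the best that a polynomial time algorithm can guarantee.

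All these bounds concern directed networks and are worst-case bounds in terms of $k$. The cloning networks have at least factorial size, contain directed cycles in general, and use widely separated delays. Theorem 3 shows that logarithmic congestion is already needed, for stretch at most $3/2$, in acyclic networks of linear size.

Three questions remain open. The first is the exact counterpart of $H_k$ for acyclic networks. The second is the asymptotic value of $\Phi(k,\alpha)/\log k$ for fixed $\alpha$. The third is whether congestion $O(\log k/\log\log k)$ can be achieved with constant stretch and cost within a constant factor of the relaxation. In Theorem 4, the cost factor grows with $B$.
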